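# The power of higher-degree activations for expressing products

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree of product gates multiplies $n$ numbers in $k$ hidden layers with about $2^{n^{1/k}}$ neurons, using no derivative of the activation beyond order $\lceil n^{1/k}\rceil$. We ask what further derivatives are worth. Assign each layer the degree of its activation: $1$ for ReLU, $D$ for $\mathrm{ReLU}^D$, and $\infty$ for $\tanh$. We prove that, at fixed depth, the cost of arbitrarily accurate multiplication is governed by the product $\Lambda$ of all these degrees except the largest. Whenever the cost is finite, it is $n^{\Theta(1+d/\Lambda)}$ for the elementary symmetric polynomial of degree $2\le d\le n^{1-\eta}$, and it lies between $2^{\Omega(n/\Lambda)}$ and $n^{O(1+n/\Lambda)}$ for the full product. In particular, the tree is essentially optimal when the activation has the least possible degree, while one additional layer makes the cost polynomial.

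## 1 Introduction

Multiplication is a basic test of what depth does for a neural network. Rolnick and Tegmark (2018) showed that a fixed number of smooth neurons can approximate a given polynomial to every accuracy, and studied how that number depends on depth. For $x_1\cdots x_n$ they gave a tree with $k$ hidden layers and $O(n^{(k-1)/k}2^{n^{1/k}})$ neurons. They conjectured that the true cost is $2^{\Theta(n^{1/k})}$.

Their theorem assumes nonzero Taylor coefficients up to order $n$, but the tree needs none beyond order $\lceil n^{1/k}\rceil$. This suggests a question: **how does the cost of multiplication depend on the number of derivatives that the activation supplies?**

We allow a different activation in each layer, with degrees $D_1,\dots,D_k$. The product of the degrees decides whether the cost is finite. We show that the size of the cost is decided by $\Lambda$, the same product with its largest factor omitted. For fixed $k$, we prove the following.

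- The elementary symmetric polynomial of degree $2\le d\le n^{1-\eta}$ has cost **$n^{\Theta(1+d/\Lambda)}$** whenever its cost is finite. For the full product, our bounds on the logarithm of the cost match up to a factor $O(\log n)$ (see §4 and §5).
- For activations of degree $\lceil n^{1/k}\rceil$, **the law $2^{\Theta(n^{1/k})}$ holds**, and the tree is optimal up to a factor $O(n^{1/k})$ (see §4).
- **One spare layer removes the exponential.** With activations of degree $D$, multiplying $D^k$ numbers is impossible at depth $k-1$, exponential in $D$ at depth $k$, and polynomial in $D$ at depth $k+1$ (see §5).

## 2 Related Work

Product gates built from one layer of neurons appear in Lin et al. (2017), and the underlying use of finite differences is classical (Pinkus, 1999). Kileel et al. (2019) study the dimension of the set of functions computed with power activations. He et al. (2023) show that $\mathrm{ReLU}^D$ networks of depth $k$ represent every polynomial of degree at most $D^k$ in $n$ variables, using width $2(D^k+1)^n$.

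Our lower bounds use shifted partial derivatives. Kayal (2012) introduced this extension of the method of Nisan and Wigderson (1997). He proved that $2^{\Omega(n/T)}$ terms are needed to write $x_1\cdots x_n$ as a sum of powers of degree-$T$ polynomials. This is the closest earlier result, and it corresponds to the last hidden layer of a network.

Forbes (2015) and Kumar and Saraf (2017) apply the method to functions of a few polynomials, and we use their chain-rule estimate. Fournier et al. (2017) bound the shifted partial derivatives of elementary symmetric polynomials of degree $d<\log n/\log\log n$. We treat all degrees by a roots-of-unity substitution of the kind used by Shpilka (2002). Engels et al. (2016) prove exponential bounds for the product against certain circuits with two powering layers and restricted fan-in.

Our construction starts from three known ideas. The first is Ben-Or's extraction of coefficients by interpolation (see Nisan and Wigderson, 1997). The second is the passage between sums and products through exponential series (Shpilka and Wigderson, 2001; Saxena, 2008). The third is Newton iteration for reciprocals of power series (Kung, 1974). When the degree is unlimited, the first two already give polynomial size at depth two, and we do not count that endpoint as a contribution. The new step is to interleave the logarithm and the exponential, so that degree $n^{1/(k-1)}$ suffices.

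## 3 The degree of an activation

A network of depth $k$ is a function
$$N(\mathbf x)=A_k\sigma_k(\cdots A_1\sigma_1(A_0\mathbf x)\cdots),$$
where the $A_i$ are affine maps and $\sigma_i$ acts entrywise on the $w_i$ neurons of hidden layer $i$.

Each $\sigma_i$ is assumed continuous, nonconstant, and infinitely differentiable away from finitely many *breakpoints*. We also assume that the $\sigma_i$ are definable in a common o-minimal expansion of the real field. This holds for splines, $\mathrm{ReLU}^D$, $\tanh$, the logistic function, softplus and GELU (Speissegger, 1999). It is used only in Lemma A.1.

**Definition 3.1.** The *degree* $D_i\in\{1,2,\dots,\infty\}$ of $\sigma_i$ is the supremum of the $j$ for which $\sigma_i^{(j)}$ is nonzero at some point other than a breakpoint. Put $T_i=D_1\cdots D_i$ and $T_0=1$. Let $\Lambda$ be the product of $D_1,\dots,D_k$ with one largest factor omitted.

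An activation of finite degree is a polynomial between consecutive breakpoints.

**Definition 3.2.** Fix $R>0$. Widths $w_1,\dots,w_k$ *suffice* for a polynomial $p$ if networks with those widths approximate $p$ arbitrarily well, uniformly on $(-R,R)^n$. The *cost* $m(p)$ is the least value of $\sum_i w_i$ over widths that suffice, or $\infty$ if none do.

This is Rolnick and Tegmark's $m_k^{\mathrm{uniform}}(p)$, with biases and layer-dependent activations allowed. Our targets are
$$e_d(\mathbf x)=\sum_{S\subseteq\{1,\dots,n\},\ |S|=d}\ \prod_{l\in S}x_l,\qquad 2\le d\le n,$$
so that $e_n=x_1\cdots x_n$. Throughout, we write
$$s=d/\Lambda,\qquad q=\max\{2,\lfloor n/d\rfloor\},$$
with $s=0$ if $\Lambda=\infty$.

**Proposition 3.3.** *If $1\le a_1+\dots+a_b\le D_i$, then $\prod_h(a_h+1)$ neurons in layer $i$ approximate $y_1^{a_1}\cdots y_b^{a_b}$ arbitrarily well on bounded sets.*

*Proof.* Let $j=\sum_h a_h$, and choose a non-breakpoint $\beta$ with $\sigma_i^{(j)}(\beta)\ne0$. One exists, since otherwise all higher derivatives would vanish too. Write $\Delta_t\sigma(\beta)=\sigma(\beta+t)-\sigma(\beta)$. As $\delta\to0$,
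$$\delta^{-j}\Delta_{\delta y_1}^{a_1}\cdots\Delta_{\delta y_b}^{a_b}\sigma_i(\beta)\longrightarrow\sigma_i^{(j)}(\beta)\,y_1^{a_1}\cdots y_b^{a_b}$$
uniformly on bounded sets. The left side is a linear combination of the neurons $\sigma_i(\beta+\delta\sum_hc_hy_h)$ with integers $0\le c_h\le a_h$. ∎

We call such a group of neurons a *gate*. These limits can be composed, so we may design networks as though gates were exact. A construction may also treat any $D_i$ as a smaller positive integer. A polynomial is *available at layer $i$* if it is an affine combination of that layer's gates, or of the inputs when $i=0$.

**Theorem 3.4.** *The cost $m(e_d)$ is finite if and only if $d\le T_k$. In that case, if $D=\max_iD_i$ is finite, then $m(e_d)\le k\,n^{O(D)}$.*

*Proof.* Necessity is part of Lemma A.1. For sufficiency, treat infinite degrees as $d$. Let $X$ be the matrix indexed by $0,\dots,n$ with $X_{ab}=x_b$ for $a<b$ and zeros elsewhere. Then $e_d=\sum_b(X^d)_{0b}$.

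At layer $i$ we make the entries of $X^j$ available for all $1\le j\le\min(d,T_i)$. Each such power is a product of at most $D_i$ powers from the previous layer. Each entry therefore takes at most $(n+1)^{D-1}$ gates, with at most $2^D$ neurons per gate. ∎

## 4 The inefficiency of low-degree networks

The two theorems of this section are proved in the Appendix.

### 4.1 Every layer must be wide

The first bound depends neither on the activation of the layer in question nor on the widths of the other layers.

**Theorem 4.1.** *Fix a layer $i$. Suppose that $T=D_1\cdots D_{i-1}$ and $E=D_{i+1}\cdots D_k$ are finite, and that $s_i=d/(TE)\ge100$.*

1. *Widths that suffice for a multilinear polynomial of degree $d$ satisfy $w_i\ge E\,2^{s_i/8}$.*
2. *Widths that suffice for $e_d$ satisfy $w_i\ge E\,q^{s_i/8}$.*

For the product, this is optimal up to the constant in the exponent. Indeed, if $n\le T_k$, take a tree with fan-in $\lceil s_i\rceil$ in layer $i$ and fan-in $D_j$ in every other layer $j$. It has $w_i\le E\,2^{\lceil s_i\rceil}$.

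**Corollary 4.2.** *We have $m(e_d)\ge\max\{n,q^{s/100}\}$.*

*Proof.* If $w_1<n$, each approximating network is constant along some unit vector. A subsequence of these vectors converges to a unit vector $\mathbf a$, and then $\sum_la_l\partial_le_d=0$. Thus $\sum_{l\notin S}a_l=0$ whenever $|S|=d-1$. Since $1\le d-1\le n-1$, this forces $\mathbf a=0$, a contradiction.

Hence $m(e_d)\ge n\ge q$, which settles the case $s<100$. If $s\ge100$, apply Theorem 4.1 to a layer of largest degree, for which $s_i=s$. ∎

For example, a fixed-depth network with one $\tanh$ layer, and ReLU or squared ReLU in all other layers, needs $2^{\Omega(n)}$ neurons to multiply $n$ numbers.

### 4.2 The least possible degree

When all layers have the same degree, the smallest degree that permits multiplication is $\lceil n^{1/k}\rceil$. Here the tree is optimal even in the base of the exponential.

**Theorem 4.3.** *Fix $k\ge2$, and suppose that every layer has degree $\lceil n^{1/k}\rceil$. As $n\to\infty$,*
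$$\Omega\big(n^{(k-2)/k}\,2^{n^{1/k}}\big)\le m(x_1\cdots x_n)\le O\big(n^{(k-1)/k}\,2^{n^{1/k}}\big).$$

These lower bounds also constrain designs for smooth activations. Suppose that some choice of weights gives $N(\mathbf x)=e_d(\mathbf x)+O(|\mathbf x|^{d+1})$ for every activation with a prescribed Taylor polynomial of degree $D$. It then does so for that polynomial itself. Since $\delta^{-d}N(\delta\mathbf x)\to e_d(\mathbf x)$, the bounds for degree $D$ apply.

## 5 How efficiency improves with degree

The exponent in Theorem 3.4 is the largest degree, whereas the exponent in Corollary 4.2 is $s$. We now bring the former down to the latter.

We use the identity $\prod_l(1+x_l)=\exp\sum_l\log(1+x_l)$. Computing the logarithm first and the exponential afterwards would require two groups of layers, each of total degree $d$. However, the high-order terms of the logarithm, which take the most layers to compute, need only be raised to low powers. They can therefore enter the computation late.

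**Theorem 5.1.** *Suppose that $12\le D_i<\infty$ for all $i$, and that $T_k\ge8\cdot4^kd$. Then $m(e_d)\le k\,n^{O(1+4^ks)}$, with an absolute implied constant.*

*Proof.* For real $\lambda$, define the polynomial $u$ and the formal power series $F$ by
$$u=\lambda\sum_{l=1}^n\sum_{j=1}^d\frac{(-1)^{j-1}}{j}x_l^j,\qquad F=\frac1{1-u}=\sum_{c\ge0}F_c,$$
where $F_c$ is homogeneous of degree $c$. Take $d+1$ distinct values of $\lambda$, and solve the Vandermonde system $\sum_\lambda\kappa_\lambda\lambda^a=1/a!$ for $0\le a\le d$. Then $\sum_\lambda\kappa_\lambda F$ agrees with $\prod_l(1+x_l)$ through degree $d$, so $\sum_\lambda\kappa_\lambda F_d=e_d$. It is enough to compute $F_d$ for one $\lambda$ and run $d+1$ such networks in parallel.

Put
$$W_i=4^{k-i}d\,T_i/T_k,\qquad \tau_i=W_i/T_{i-1}.$$
Then $W_k=d$ and $W_i=W_{i-1}D_i/4$. The hypotheses give
$$W_i\le\min(d,T_i/8),\qquad \tau_i\le\min(4^ks,\ D_i/32).\tag{1}$$

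We make the following polynomials available at layer $i$, for every $l$:

- **(a)** $x_l^j$ for $0\le j\le\min(d,T_i)$;
- **(b)** $x_l^jF_c$ for $0\le j\le\min(d,T_i/2)$ and $0\le c\le W_i$.

For $i=0$ these are the inputs and the constant $1$. For $i=k$, list (b) contains $F_d$. Assume that both lists are available at layer $i-1$, and abbreviate $T=T_{i-1}$, $W=W_{i-1}$, $D=D_i$ and $\tau=\tau_i$.

*Powers.* Any $x_l^j$ with $j\le d$ is a product of $\lceil j/T\rceil$ powers from the old list (a), at most two of them distinct. The new list (a) therefore costs $n^{O(1)}$ neurons.

*An identity for $F$.* Let $v$ be the sum of the terms of $u$ of degree greater than $T/2$. Set
$$G=\sum_{c\le W}F_c,\qquad H=1-\big(1-(u-v)\big)G.$$
By the old list (b), every homogeneous component of $G$ and of $H$ is available at layer $i-1$. Since $H=(1-u)(F-G)-vG$ and $W\le T/2$, every term of $H$ has degree greater than $W$. From $(1-u)G=1-H-vG$ we obtain
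$$F=\frac{G}{1-H-vG}=\sum_{a,b\ge0}\binom{a+b}{a}H^aG^{b+1}v^b.\tag{2}$$

Expand $v^b$ into monomials $\mu$. A term of (2) contributes in degree at most $W_i$ only if
$$a\le W_i/W=D/4,\qquad \deg\mu\le W_i,\qquad a,b\le d.$$
Such a monomial $\mu$ is a product of $b$ powers $x_l^j$ with $T/2<j\le d$, so $b\le2\tau$. Each of these powers is a product of $\lceil j/T\rceil\le2j/T$ members of the old list (a). Hence $\mu$ is a product of at most $2\tau$ members of that list.

*Fitting into one layer.* By (2), each member of the new list (b) is a linear combination of homogeneous components of the polynomials
$$M=x_l^j\,H^aG^{b+1}\mu,$$
where $j\le\min(d,TD/2)$ and $a,b,\mu$ are as above. By (1) and $D\ge12$, the number of available factors needed to form $M$ is at most
$$\frac{D+1}{2}+\frac D4+(2\tau+1)+2\tau\le\frac{7D}{8}+\frac32\le D.$$
So $M$ is computed by one gate, with at most $(n+2)^4\,2^{2\tau}$ neurons.

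All homogeneous components of the factors are available, so a gate of the same size computes $M(\xi\mathbf x)$ for any real $\xi$. Since $\deg M\le5d^2$, interpolation at $5d^2+1$ values of $\xi$ makes every homogeneous component of $M$ available at layer $i$.

There are at most $(n+1)^4n^{4\tau}$ choices of $(l,j,a,b,\mu)$. Layer $i$ therefore has $n^{O(1+\tau)}$ neurons, and (1) completes the proof. ∎

Combining the two constructions with the lower bound gives our main result.

**Theorem 5.2.** *There is an absolute constant $C$ such that, for all activations as in §3 and all $2\le d\le\min(n,T_k)$,*
$$\max\{n,\ q^{s/100}\}\le m(e_d)\le k\,n^{C(1+12^ks)},\qquad s=d/\Lambda.$$
*In particular, for fixed $k$ and $\eta>0$:*

1. *If $2\le d\le\min(n^{1-\eta},T_k)$, then $m(e_d)=n^{\Theta(1+d/\Lambda)}$.*
2. *If $n\le T_k$, then $2^{\Omega(n/\Lambda)}\le m(x_1\cdots x_n)\le n^{O(1+n/\Lambda)}$.*

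*Proof.* The lower bound is Corollary 4.2. In case 1 we have $q\ge n^{\eta/2}$.

For the upper bound, treat each infinite degree as an integer exceeding both $12^kd$ and all the finite degrees. This preserves $d\le T_k$ and increases $12^ks$ by at most $1$.

If $T_k<8\cdot12^kd$, then $\max_iD_i=T_k/\Lambda<8\cdot12^ks$, and Theorem 3.4 applies.

Otherwise, let the layers of degree below $12$ merely copy their inputs, with two neurons per value. If $k'$ layers remain, the product of their degrees is at least $8\cdot12^{k'}d$. In particular $k'\ge1$, so a layer of largest degree remains. The value $s'$ of $s$ for the remaining layers satisfies $4^{k'}s'\le4^{k'}12^{k-k'}s\le12^ks$. Apply Theorem 5.1 to those layers. ∎

Every monomial of degree at most $d$ is a product of $d$ inputs or constants. So any polynomial of degree $d\le T_k$ with $c$ monomials costs at most $ck\,d^{C(1+12^ks)}$. Theorem 4.1 supplies a lower bound exponential in $s$ whenever the polynomial is multilinear.

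**Corollary 5.3.** *Fix $k\ge2$, and use an activation of degree $D\to\infty$ in every layer. The cost of multiplying $n=D^k$ numbers is infinite at depth $k-1$, is $2^{D+O(\log D)}$ at depth $k$, and is $D^{O(1)}$ at depth $k+1$.*

*Proof.* Apply Theorems 3.4, 4.3 and 5.2 respectively. At depth $k+1$ we have $s=1$. ∎

For a single activation of degree $D$, Theorem 5.2 locates the onset of efficient multiplication. At fixed depth $k\ge2$, polynomial size requires $D^{k-1}=\Omega(n/\log n)$ and is achieved when $D^{k-1}\ge n$.

If every Taylor coefficient of the activation is nonzero, the construction needs no biases. Take $\beta=0$ in Proposition 3.3, note that the first-layer gates are monomials in the inputs, and obtain later constants from $\sigma(0)$. The conjectured law $2^{\Theta(n^{1/k})}$ therefore fails under its original hypothesis when $k\ge2$. Theorem 4.3 shows that it holds at the degree that the tree actually uses.

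## 6 Conclusion

The product of the activation degrees determines which products a network of bounded size can approximate. The same product without its largest factor determines how many neurons this takes. Thus one very smooth layer does not compensate for low degree elsewhere, while one spare layer can replace exponential size by polynomial size.

We have not closed the factor $\log n$ between the exponents for the full product, although Theorem 5.2 shows that this factor is necessary for $e_d$ with $d\le n^{1-\eta}$. We have also not optimized the dependence on $k$. Finally, our results concern the limit of arbitrarily small error with unrestricted weights.

## Appendix

### A.1 Reduction to polynomials

We use one fact about o-minimal structures: the sets in a definable family have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3).

**Lemma A.1.** *Suppose that widths $w_1,\dots,w_k$ suffice for $p$. Then $\deg p\le T_k$. Moreover, if $T=D_1\cdots D_{i-1}$ and $E=D_{i+1}\cdots D_k$ are finite, then on some open box $p$ is a uniform limit of polynomials*
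$$\Gamma\big(\phi(Q_1),\dots,\phi(Q_{w_i})\big),\qquad \deg\Gamma\le E,\quad \deg Q_j\le T,\tag{3}$$
*where $\phi$ is a univariate polynomial of unrestricted degree.*

*Proof.* Fix weights $\theta$. For each neuron and each breakpoint of its activation, consider the closed set of $\mathbf x$ at which the neuron's input equals that breakpoint. Let $Z_\theta$ be the union of the boundaries of these sets. It is closed and nowhere dense. On a cube disjoint from $Z_\theta$, the input to each neuron either avoids all breakpoints or is constantly equal to one. Every neuron of finite degree therefore applies a single polynomial there.

By o-minimality, there is a $B$, independent of $\theta$, such that $Z_\theta$ meets each axis-parallel affine subspace in at most $B$ components. Place a grid of $J^n$ closed cubes of side $R/J$ inside the domain, translated so that no vertex lies in $Z_\theta$.

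If a cube meets $Z_\theta$, choose a face of least dimension that meets it, possibly the cube itself. This face has positive dimension, and its relative boundary misses $Z_\theta$. Its relative interior therefore contains a whole component of the intersection of $Z_\theta$ with its affine span.

There are at most $2^n(J+1)^{n-1}$ such spans, each containing at most $B$ such faces. Each face belongs to at most $2^n$ cubes. So at most $4^nB(J+1)^{n-1}$ cubes meet $Z_\theta$. For a large $J$ independent of $\theta$, some cube misses $Z_\theta$.

Now take networks converging to $p$. Along a subsequence the centers of these cubes converge, so we may assume that the cubes contain a common open box $U$. If $T_k$ is finite, each network is a polynomial of degree at most $T_k$ on $U$, and hence so is $p$.

If $T$ and $E$ are finite, each network has the form (3) on $U$, with $\sigma_i$ in place of $\phi$. By Weierstrass's theorem, we may replace $\sigma_i$ by a polynomial at arbitrarily small additional error. ∎

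### A.2 Counting shifted derivatives

For $f\in\mathbb C[x_1,\dots,x_n]$, let $V_{r,L}(f)$ be the span of the polynomials $\mathbf x^\gamma\partial^\alpha f$ with $|\alpha|=r$ and $|\gamma|\le L$. For $0<z<1$, put
$$\Phi_{r,z}(f)=(1-z)^{n+1}\sum_{L\ge0}z^L\dim V_{r,L}(f).$$

**Lemma A.2.** *The function $\Phi=\Phi_{r,z}$ has the following properties.*

1. *If polynomials $f_\nu$ converge uniformly to a polynomial $f$ on a real open box, then $\Phi(f)\le\liminf\Phi(f_\nu)$.*
2. *For every complex $n\times n$ matrix $A$, we have $\Phi(f\circ A)\le\Phi(f)$.*
3. *Let $I$ be an ideal generated by monomials of degree $g$ that lie in $V_{r,0}(f)$. Then $\Phi(f)\ge z^{-g}\Pr[\mathbf x^\gamma\in I]$, where the $\gamma_l$ are independent nonnegative integers with $\Pr[\gamma_l\ge j]=z^j$.*
4. *With $p,i,T,E$ as in Lemma A.1,*
$$\Phi(p)\le K_r\,z^{-r(T-1)},\qquad\text{where } K_r=\binom{w_i+E}{E}\binom{r+E}{E}.$$

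*Proof.* (1) Each $\mathbf x^\gamma\partial^\alpha f_\nu$ converges to $\mathbf x^\gamma\partial^\alpha f$ as a distribution on the box. Linear independence of finitely many polynomials is witnessed by a nonzero determinant of pairings with test functions. Thus, for each $L$, we have $\dim V_{r,L}(f_\nu)\ge\dim V_{r,L}(f)$ for all large $\nu$. Apply Fatou's lemma.

(2) Equality holds for invertible $A$ by the chain rule. Invertible matrices are dense, so part 1 gives the general case.

(3) A monomial $\mathbf x^\gamma\in I$ belongs to $V_{r,L}(f)$ whenever $L\ge|\gamma|-g$. Distinct monomials are linearly independent, so each contributes $(1-z)^nz^{|\gamma|-g}$ to $\Phi(f)$.

(4) A polynomial $f$ of the form (3) is a sum of at most $\binom{w_i+E}{E}$ terms $\Psi(Q_{j_1},\dots,Q_{j_E})$, one for each monomial of $\Gamma$. By induction on $r$, an order-$r$ derivative of such a term is a combination of the $\binom{r+E}{E}$ polynomials
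$$(\partial^\beta\Psi)(Q_{j_1},\dots,Q_{j_E}),\qquad|\beta|\le r,$$
with polynomial coefficients of degree at most $r(T-1)$. Hence
$$\dim V_{r,L}(f)\le K_r\binom{n+L+r(T-1)}{n}.$$
Sum over $L$ using $\sum_L\binom{n+L}{n}z^L=(1-z)^{-n-1}$. Then apply Lemma A.1 and part 1. ∎

The estimate $\binom{a+E}{E}\le\big(\mathrm e(1+a/E)\big)^E$ also gives
$$K_r^{1/E}\le\mathrm e^2(1+w_i/E)(1+r/E).\tag{4}$$

### A.3 Proof of Theorem 4.1

Let $r=\lfloor d/(2T)\rfloor$, which is positive. We use the fact that a binomial random variable with integer mean has that mean as its median (Kaas and Buhrman, 1980).

*Multilinear polynomials.* Relabel the variables so that $x_1\cdots x_d$ occurs in $p$. As $\xi\to\infty$, the polynomial $\xi^{-d}p(\xi x_1,\dots,\xi x_d,0,\dots,0)$ tends to a nonzero multiple of that monomial. Parts 1 and 2 of Lemma A.2 give $\Phi(p)\ge\Phi(x_1\cdots x_d)$.

The nonzero order-$r$ derivatives of $x_1\cdots x_d$ are monomials of degree $d-r$. The ideal they generate contains $\mathbf x^\gamma$ exactly when at most $r$ of $\gamma_1,\dots,\gamma_d$ vanish. For $z=1-r/d$, the number that vanish is binomial with mean $r$, so this event has probability at least $1/2$. Parts 3 and 4 give
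$$K_r\ge\tfrac12z^{-(d-rT)}\ge\tfrac12\mathrm e^{r(d-rT)/d}\ge\tfrac12\,2^{r/2}.$$

*Elementary symmetric polynomials.* If $q=2$, the previous case applies. Otherwise $qd\le n$. Write $d=2Tr+t$ with $0\le t<2T$, and let $\omega$ be a primitive $2T$-th root of unity.

Replace $t$ of the variables by $y_0$. For each $b=1,\dots,qr$, replace another $2T$ variables by $y_b,\omega y_b,\dots,\omega^{2T-1}y_b$. Set the rest to zero. There are enough variables because $t+2Tqr\le qd\le n$. Under this substitution,
$$\prod_l(1+\xi x_l)=(1+\xi y_0)^t\prod_{b=1}^{qr}\big(1-\xi^{2T}y_b^{2T}\big).$$
Comparing coefficients of $\xi^d$ shows that $e_d$ becomes
$$f=(-1)^r\,y_0^t\sum_{S\subseteq\{1,\dots,qr\},\ |S|=r}\ \prod_{b\in S}y_b^{2T}.$$
By part 2 of Lemma A.2, $\Phi(e_d)\ge\Phi(f)$.

Differentiating $f$ once in each variable of an $r$-set $S$ gives a nonzero multiple of $y_0^t\prod_{b\in S}y_b^{2T-1}$. These monomials have degree $t+r(2T-1)$. The ideal they generate contains $\mathbf y^\gamma$ when $\gamma_0\ge t$ and at least $r$ of $\gamma_1,\dots,\gamma_{qr}$ are at least $2T-1$.

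Choose $z$ with $z^{2T-1}=1/q$. The number of such indices is then binomial with mean $r$, so the event has probability at least $z^t/2$. Part 3 gives $\Phi(f)\ge q^r/2$, and part 4 gives
$$K_r\ge\tfrac12q^rz^{r(T-1)}\ge\tfrac12q^{r/2}.$$

*Solving for the width.* In both cases $K_r\ge\frac12\rho^{r/2}$, with $\rho=2$ or $\rho=q$ respectively. Since $s_i/2-1\le r/E\le s_i/2$, inequality (4) yields
$$1+\frac{w_i}{E}\ge\frac{\rho^{s_i/4-1/2}}{\mathrm e^2(s_i+2)}.$$
For $s_i\ge100$ we have $2^{s_i/8-1/2}\ge16(s_i+2)$, so the right side is at least $2\rho^{s_i/8}$. Therefore $w_i\ge E\rho^{s_i/8}$. ∎

### A.4 Proof of Theorem 4.3

Write $\nu=n^{1/k}$ and $D=\lceil\nu\rceil$. The upper bound is the tree of Rolnick and Tegmark (2018), which has at most $1+D+\dots+D^{k-1}$ gates of at most $2^D$ neurons each.

For the lower bound, consider the first layer, so that $T=1$ and $E=D^{k-1}\ge\sqrt n$. Take $r=\lfloor n/2\rfloor$. The space $V_{r,0}(x_1\cdots x_n)$ has dimension $\binom nr$. Letting $z\to0$ in part 4 of Lemma A.2 gives
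$$K_r\ge\binom nr\ge\frac{2^n}{n+1}.$$
Here $s=n/E$ and $(n+1)^{1/E}\le3$, so (4) implies
$$1+\frac{w_1}{E}\ge\frac{2^s}{3\mathrm e^2(1+s/2)}.$$
Finally, Bernoulli's inequality gives
$$\nu\ge s=\nu(\nu/D)^{k-1}\ge\nu(1-1/\nu)^{k-1}\ge\nu-k+1.$$
Since $E\ge\nu^{k-1}$, we obtain $w_1=\Omega(\nu^{k-2}2^\nu)$ for fixed $k$. ∎
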